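\documentclass{amsart}
\usepackage{amssymb}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\cal{\mathcal}
\newcommand{\diff}{\,\mathrm{d}}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title[Downgrading Can Degenerate into Pure Loss]{Downgrading Can Degenerate into Pure Loss When Full-Rate Transmission Times Are Nearly Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Under the downgrading policy of Fricker, Guillemin, Robert and Thompson, an overloaded link of capacity $cN$ serves new requests at the minimal bit rate when its occupancy is above a threshold $c_0N$. With exponential transmission times, and under their conditions on loads and service rates, rejections disappear as $N$ goes to infinity, however close $c_0$ is to $c$. We show that this does not extend to general transmission times, and that almost all the benefit of the policy can be lost.

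We take two bit rates, with all requests asking for the higher one. Downgraded transmissions remain exponential. Full-rate transmission times are constant, or close enough to a constant in a sense which depends on $c_0$; Erlang distributions of high order qualify. At equilibrium, as $N$ goes to infinity, the fraction of downgraded requests is $O(\sqrt{c-c_0})$ and the rejection probability is within $O(\sqrt{c-c_0})$ of that of the pure loss system. The cause is that full-rate admissions gather into bursts. The proof combines a volume expansion property of a delay equation with a change of measure.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
An overloaded video server can avoid rejecting requests by delivering some of them at a lower bit rate. Fricker et al.~\cite{FGRT} analyze a simple rule of this kind, which only compares the occupancy of the link with a threshold. They prove that, in a large system, it replaces essentially all rejections by downgradings. Their transmission times are exponential.

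For a pure loss system this assumption is harmless, since blocking probabilities depend on transmission times only through their means, see Burman et al.~\cite{Burman}. Controlled systems do not in general have this exact insensitivity, see Zachary and Ziedins~\cite{ZZ}. One could still expect it to hold in the limit of a large system, because the limiting acceptance probabilities of~\cite{FGRT} involve only means. This paper shows that it fails, and that the error on the rejection probability can be arbitrarily close to~$1$.

\subsection*{Downgrading Policy}
We use the traffic structure of the video example of~\cite[Section~5]{FGRT}. Requests arrive as a Poisson process, and each one asks for $A\geq 2$ units of a link of capacity $C$. There is a threshold $C_0<C$. A request which finds an occupancy
\begin{itemize}
\item less than $C_0$ receives $A$ units, for a time distributed as a positive random variable $S$ with mean $1$;
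\item in $[C_0,C)$ is downgraded: it receives one unit, for an exponential time with parameter $\mu$;
\item equal to $C$ is rejected.
\end{itemize}
In the notation of~\cite{FGRT}, $J=2$, $\lambda_1=0$, $A_2=A$, $\mu_1=\mu$ and $\mu_2=1$. The only change is that $S$ need not be exponential.

\subsection*{A Scaling Approach}
The arrival rate is $\lambda N$, with $C\sim cN$ and $C_0\sim c_0N$. The load conditions of~\cite{FGRT} read
\begin{equation}\tag{$R$}\label{Cond}
\lambda/\mu<c_0<c<A\lambda ,
\end{equation}
and they are assumed throughout. Let $p_F^N$, $p_D^N$ and $p_R^N$ be the equilibrium probabilities that a request is served at full rate, downgraded and rejected. If $S$ is exponential and $\mu\leq1$, the main result of~\cite{FGRT} is that
\begin{equation}\label{expo}
\lim_{N\to+\infty}\left(p_F^N,p_D^N,p_R^N\right)=(\pi^-,1-\pi^-,0),\quad\text{with }
\pi^-=\frac{c_0-\lambda/\mu}{A\lambda-\lambda/\mu},
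\end{equation}
and that the difference $m^N$ between the occupancy and the threshold converges in distribution.

\medskip\noindent
{\em Performances of the algorithm.} We prove the following for every $\mu$ satisfying~\eqref{Cond}, in particular when the two mean transmission times are equal.
\begin{enumerate}
\item There is a constant $K$, independent of $c_0$, such that
\[
\limsup_{N\to+\infty}p_D^N\leq K\sqrt{c-c_0},\qquad
\limsup_{N\to+\infty}\left|p_R^N-\left(1-\frac{c}{A\lambda}\right)\right|\leq K\sqrt{c-c_0},
\]
provided that $\E|S-1|$ is below a positive bound which depends on $c_0$ and on the other parameters. See Theorem~\ref{thmain}.
\item If $S\equiv1$, then $|m^N|$ goes to infinity in probability at equilibrium, for every threshold satisfying~\eqref{Cond}. See Theorem~\ref{thm}.
\end{enumerate}
The quantity $1-c/(A\lambda)$ is the limiting rejection probability of the link without any downgrading. Thus, when $c_0$ approaches $c$, which is the best choice according to~\eqref{expo}, the policy degenerates into pure loss. This is not an effect of lattice distributions, since the first result covers Erlang distributions of high order.

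Here is an informal explanation. While the occupancy stays at the threshold, serving one more request at full rate instead of downgrading it takes $A-1$ additional units. One unit of time later this job releases $A$ units. A short fluctuation of the full-rate admissions is therefore reproduced with a gain $A/(A-1)$, and admissions gather into bursts. Between two bursts no full-rate job leaves, and the reserve $C-C_0$ is soon exhausted.

The constant regime described by~\eqref{expo} is still a solution of the fluid equations, so one has to determine which solutions carry the invariant distribution. This is done in two steps.
\begin{enumerate}
\item Transient analysis. Along a fluid path the number of bursts per unit of time cannot increase. When it exceeds a bound $k_0$ of order $1/\sqrt{c-c_0}$, the evolution of the endpoints of the bursts is injective and expands volume, so that almost every configuration loses a burst.
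\item Equilibrium. A change of measure of arbitrarily small cost brings any state to a state with at most $k_0$ bursts. Leaving a neighborhood of such states has a positive cost.
\end{enumerate}

Oscillations and instabilities are known in related models. Bean et al.~\cite{Bean} give a bistable controlled link. Liu and Whitt~\cite{Liu} find periodic fluid limits for overloaded queues with constant service times. Perry and Whitt~\cite{Perry} show that the fluid limit of an overload control may have a congested periodic orbit besides its stationary point. Ao et al.~\cite{Ao} prove that a deterministic model of a memory-constrained server synchronizes, for almost every initial state, on its worst cycle. These works do not treat downgrading, and the oscillations in the last three are established for fluid or deterministic models. Our statements concern the invariant distribution of the stochastic system.

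Several ideas are borrowed. Counting sign changes is a classical tool for delay equations, see Mallet-Paret~\cite{MP}. For equations with a delayed relay, Fridman et al.~\cite{FFS} show that the frequency of a solution settles to a constant and that rapid oscillations are unstable; see also Nussbaum and Shustin~\cite{NS} for solutions with infinite frequency. In our equation the relay acts without delay and there is a reflecting boundary, so that we give direct proofs. The comparison of entrance and exit costs is the method of Freidlin and Wentzell~\cite{FW}.

\subsection*{Outline of the paper}
Section~\ref{Model} sets up the stochastic model. Section~\ref{Fluid} is deterministic and analyzes the fluid equations. The theorems are proved in Section~\ref{Inv}. Section~\ref{App} gives their consequences and their limitations.

\section{Model description}\label{Model}
\subsection{Downgrading policy}
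Fix an integer $A\geq2$ and parameters satisfying~\eqref{Cond}. The capacity and the threshold are integers $C^N=cN+o(N)$ and $C_0^N=c_0N+o(N)$. We take $N$ so large that $C_0^N+A\leq C^N\leq A\lambda N$.

Requests arrive at the points $(s_i)$ of a Poisson process ${\cal N}$ on $\R$ with rate $\lambda N$. Request $i$ carries a copy $S_i$ of $S$, used if it is served at full rate, and an exponential variable $S_i'$ with parameter $\mu$, used if it is downgraded. All these variables are independent, and $\E(S)=1$. Let $L_1^N(t)$ and $L_2^N(t)$ be the numbers of downgraded and full-rate jobs at time $t$, and
\[
m^N(t)=L_1^N(t)+AL_2^N(t)-C_0^N .
\]

The infinite-server queue with service times $\max(S_i,S_i')$ is empty at arbitrarily remote past instants, and the link is then empty too. Hence the system has a unique stationary version, which is the one considered from now on. By the definition of $p_F^N$ and Little's formula,
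\begin{equation}\label{little}
\lambda Np_F^N=\E\left(U^N(-1,0]\right)=\E\left(L_2^N(0)\right),\qquad
\lambda Np_D^N=\mu\E\left(L_1^N(0)\right),
\end{equation}
where $U^N(s,t]$ is the number of full-rate admissions in $(s,t]$.

\subsection{Scaling Regime}
The parameter $N$ need not be an integer. Replacing $(N,c,c_0)$ by $(\lambda N,c/\lambda,c_0/\lambda)$, we take $\lambda=1$ in Sections~\ref{Fluid} and~\ref{Inv}, except in the statements of the theorems. We write
\[
r=1/\mu\quad\text{and}\quad h=c-c_0,
\]
so that Condition~\eqref{Cond} becomes $r<c_0<c<A$.

\section{Scaling Results}\label{Fluid}
This section studies the fluid equations for $S\equiv1$. The deviation of $S$ from $1$ will be treated as a perturbation in Section~\ref{Inv}.

\subsection*{The Limiting Dynamical System}
Let ${\cal S}$ be the set of pairs $z=(u,x)$, where $u:[-1,0]\to[0,1]$ is measurable, $x\geq0$ and $x+A\int_{-1}^0u\leq c$. The function $u$ is the rate of full-rate admissions during the last unit of time, and $x$ is the mass of downgraded jobs. We identify $u$ with its primitive $U(s)=\int_{-1}^su$ and use the norm $\sup|U|+|x|$. The set ${\cal S}$ is then compact.

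A {\em control} $\omega=(\alpha,\beta)$ is a pair of measurable functions $\alpha:\R_+\to[0,1]$ and $\beta:\R_+\to[1/2,2]$, equal to $1$ outside a bounded set. They multiply the arrival rate and the departure rate of downgraded jobs. The {\em cost} of $\omega$ is
\[
{\cal I}(\omega)=\int_0^{+\infty}\big(\phi(\alpha(t))+\mu A\phi(\beta(t))\big)\diff t,
\qquad \phi(a)=a\log a-a+1 .
\]
The trivial control is $\omega_0=(1,1)$.

\begin{definition}
A fluid path with control $\omega$ and initial state $z\in{\cal S}$ consists of non-negative measurable functions $u$ on $[-1,+\infty)$ and $v$ on $\R_+$, and of a non-negative Lipschitz function $x$ on $\R_+$, such that $(u|_{[-1,0]},x(0))=z$,
\[
y(t)\stackrel{\text{\rm def.}}{=}x(t)+A\int_{t-1}^tu(s)\diff s\leq c\quad\text{for all }t\geq0,
\]
and, almost everywhere on $\R_+$,
\begin{equation}\label{fl}
\begin{cases}
\dot x=\alpha-u-v-\beta\mu x,\qquad u+v\leq\alpha,\\
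u=\alpha\text{ if }y<c_0,\qquad u=0\text{ if }y>c_0,\qquad v=0\text{ if }y<c.
\end{cases}
\end{equation}
\end{definition}
Here $y$ is the occupancy and $v$ is the rejection rate. Almost everywhere,
\begin{equation}\label{ydot}
\dot y(t)=\alpha(t)+(A-1)u(t)-Au(t-1)-v(t)-\beta(t)\mu x(t).
\end{equation}

\begin{proposition}\label{wp}
For each $z$ and $\omega$ there is a unique fluid path. Its state $\Phi_t^\omega(z)=(u(t+\cdot),x(t))$ is a continuous function of $(t,z,\omega)$, for the uniform topology on controls.
\end{proposition}
\begin{proof}
Let $\chi$ be the projection of $\R$ on $[0,1]$. For $n>1/h$, replace the second line of~\eqref{fl} by $u=\alpha\chi(n(c_0-y))$ and $v=\alpha\chi(1-n(c-y))$. On successive unit intervals this is a Lipschitz differential equation for $(x,y)$, which preserves $x\geq0$ and $y\leq c$. Along a subsequence, $(x,y)$ converges locally uniformly and $(u,v)$ weakly. The conditions of the second line of~\eqref{fl} bear on open sets of times, so the limit satisfies them. This gives existence. For the same reason a limit of fluid paths is a fluid path, and continuity follows from uniqueness.

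Suppose that two paths agree up to time $t_0$, and denote their differences by bars. On a short interval after $t_0$ the delayed terms agree, and either both paths satisfy $y<c$ or both satisfy $y>c_0$. In the first case $\dot{\bar y}=(A-1)\bar u-\beta\mu\bar x$ and $\bar y\bar u\leq0$, so that
\[
|\bar y(t)|\leq2\mu\int_{t_0}^t|\bar x|\quad\text{and}\quad(A-1)\left|\int_{t_0}^t\bar u\right|\leq4\mu\int_{t_0}^t|\bar x|.
\]
Since $\bar x(t)=\bar y(t)-A\int_{t_0}^t\bar u$, Gronwall's lemma gives $\bar x=0$, and then $\bar u=0$. In the second case $\bar u=0$, $\bar x=\bar y$ and $\bar y\bar v\geq0$, so that $|\bar x|$ is non-increasing. In both cases the paths agree beyond $t_0$.
\end{proof}

We write $\Phi_t$ for $\Phi_t^{\omega_0}$. Unless a control is mentioned, paths have the trivial control.

\begin{lemma}\label{enter}
Every path satisfies, for $t\geq1$,
\begin{equation}\label{mass}
A\int_{t-1}^tu\geq c_0-\max_{[t-1,t]}x .
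\end{equation}
The condition $0<x<r$ is preserved by any control with $\beta=1$. There is $T_0\geq1$ such that it holds on the compact set ${\cal S}_1=\Phi_{T_0}({\cal S})$.
\end{lemma}
\begin{proof}
If $y<c_0$ on $[t-1,t]$, then $y(t)\geq A>c$, which is impossible. Let $s$ be the last instant of $[t-1,t]$ with $y(s)\geq c_0$. Since $u=1$ on $(s,t)$, we have $A\int_{t-1}^tu\geq A\int_{s-1}^su\geq c_0-x(s)$, which gives~\eqref{mass}.

The second assertion follows from $-\mu x\leq\dot x\leq1-u-\mu x$. This also gives $\limsup x\leq r<c_0$, hence $\int_0^\infty u=+\infty$ by~\eqref{mass}. As $\dot x\leq-u$ when $x\geq r$, every path eventually satisfies $x<r$.

If $x$ were identically $0$, then $u+v=1$ and the open set $\{c_0<y<c\}$ would be empty. Either $y\leq c_0$ at all times, which gives $u=1$ and $y(1)=A$, or $y=c$ at all times, which gives $u=0$ and $y(1)=0$. Both are absurd. The open sets $\Phi_t^{-1}\{0<x<r\}$ therefore increase to the compact set ${\cal S}$, and one of them is equal to ${\cal S}$.
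\end{proof}

\subsection*{Bursts}
The function $u$ is {\em binary} on a finite union of intervals if it is almost everywhere equal there to a $\{0,1\}$-valued function with finitely many jumps. We then use this version of $u$. A {\em burst} is a maximal interval on which $u=1$.

\begin{lemma}\label{local}
Suppose that, on an open interval $I\subset\R_+$, a controlled path satisfies $\alpha=\beta=1$, $0<x<r$ and $u(\cdot-1)=e$, with $e\in\{0,1\}$. Then, almost everywhere on~$I$,
\[
\dot y\leq-\mu x\ \text{ if }e=1,\qquad \dot y\geq1-\mu x\ \text{ if $e=0$ and $y<c$}.
\]
In particular $y$ takes the value $c_0$ at most once in the closure of $I$, and $u$ is binary on $I$. If $y(t)=c_0$ at a point $t$ of this closure, then on $I$ we have $u=1-e$ before $t$ and $u=e$ after~$t$.
\end{lemma}
\begin{proof}
The inequalities follow from~\eqref{ydot}. Thus $y$ is strictly decreasing if $e=1$. If $e=0$, it is strictly increasing until it reaches $c$, where it stays. The rest follows from~\eqref{fl}.
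\end{proof}

A path is {\em binary} if $0<x(0)<r$ and $u$ is binary on $[-1,0]$. By Lemma~\ref{local}, $u$ is then binary on every bounded interval. Let $\nu(t)$ be its number of jumps in $(t-1,t]$, and $k(t)=\lceil\nu(t)/2\rceil$.

\begin{lemma}\label{lap}
Along a binary path, $k(t)$ is non-increasing. Its limit $k$, called the order of the path, is at least $1$. If $k(t_*)=k$, the zeros of $y-c_0$ in $(t_*,+\infty)$ are exactly the jumps of $u$ there. For such a jump $t$, we have $\nu(t)=2k$ and $t-1$ is not a jump.
\end{lemma}
\begin{proof}
If $t>0$ is a jump, then $y(t)=c_0$. If $y(t)=c_0$, Lemma~\ref{local} gives
\[
u(t+)=u((t-1)+)\quad\text{and}\quad u(t-)=1-u((t-1)-).
\]
By the first identity $\nu(t)$ is even. By both, exactly one of $t$ and $t-1$ is a jump. If it is $t$, then $\nu$ increases from an odd value to the next even value, and $k(\cdot)$ does not change. If it is $t-1$, then $\nu$ decreases from an odd value, and $k(\cdot)$ decreases. At other instants $\nu$ cannot increase. Finally, $u$ cannot be eventually constant: $u=1$ would give $y\geq A$, and $u=0$ would give $y=x<c_0$.
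\end{proof}

Let ${\cal B}_k$ be the set of states of ${\cal S}_1$ for which $u$ is binary with at most $2k$ jumps in $(-1,0)$. This set is compact. A path starting from ${\cal B}_k$ is the continuation of an earlier path. Hence a jump at time $0$ also forces $y(0)=c_0$ and $\nu(0)$ even, so that $k(0)\leq k$. By Lemma~\ref{lap}, $\Phi_t({\cal B}_k)\subset{\cal B}_k$ for all $t\geq0$.

\begin{proposition}[Trapping]\label{trap}
If the path starting from $z$ reaches ${\cal B}_k$, there are a neighborhood ${\cal V}$ of $z$ in ${\cal S}$ and a time $T$ such that $\Phi_T({\cal V})\subset{\cal B}_k$.
\end{proposition}
\begin{proof}
Let $t_*$ be a time after which the path is binary and $k(t)$ is constant. Choose $T>\max(T_0,t_*)+2$ such that neither $T-1$ nor $T$ is a jump. There are at most $2k$ jumps $t$ in $(T-1,T)$, and each one satisfies $y(t-1)\neq c_0$ by Lemma~\ref{lap}. Surround them by disjoint open intervals $I_t\subset(T-1,T)$ such that $y\neq c_0$ on the closure of $I_t-1$.

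Let $(\tilde u,\tilde y)$ come from an initial state close enough to $z$. Then $\tilde y-c_0$ has the sign of $y-c_0$ on each $I_t-1$ and on $[T-1,T]\setminus\bigcup I_t$. In particular $\tilde u(\cdot-1)$ is equal to $0$ or to $1$ throughout $I_t$. By Lemma~\ref{local}, $\tilde u$ is binary on $[T-1,T]$, with at most one jump in each $I_t$ and no other.
\end{proof}

\begin{proposition}\label{few}
There is $T$ such that every $(u,x)\in\Phi_T({\cal B}_k)$ satisfies
\[
x\leq x_*(k)\stackrel{\text{\rm def.}}{=}\frac{(4k+2)h}{1-e^{-\mu(c_0-r)/A}}\quad\text{and}\quad A\int_{-1}^0u\geq c_0-x_*(k).
\]
\end{proposition}
\begin{proof}
Consider a path starting from ${\cal B}_k$, and $t\geq1$. The jumps of $u$ and $u(\cdot-1)$ cut $(t-1,t)$ into at most $4k+1$ intervals. Where $u=1$, we have $\dot x=-\mu x$. On an interval where $u=0$, we have $c_0\leq y\leq c$, and $x$ increases by at most $h$. Indeed, if $u(\cdot-1)=0$ then $\dot x=\dot y$. If $u(\cdot-1)=1$, then $\dot y\leq1-A\leq-1$, so that the length of the interval is at most $h$, while $\dot x\leq1$. With~\eqref{mass},
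\[
x(t)\leq e^{-\mu(c_0-r)/A}x(t-1)+(4k+1)h .
\]
Hence $x(t)\leq x_*(k)$ after a time which does not depend on the path. The second bound follows from~\eqref{mass}.
\end{proof}

\subsection*{Instability of Paths with Many Bursts}
Let ${\cal D}_k$ be the open convex set of vectors $\mathbf t=(a_1,b_1,\ldots,a_k,b_k)\in\R^{2k}$ such that
\[
b_k-1<a_1<b_1<\cdots<a_k<b_k\quad\text{and}\quad x(\mathbf t)\stackrel{\text{\rm def.}}{=}c_0-A\sum_{i=1}^k(b_i-a_i)\in(0,r).
\]
With $\mathbf t$ we associate the binary path which starts at time $b_k$, with $x(b_k)=x(\mathbf t)$ and with $u$ equal to the indicator function of $\bigcup[a_i,b_i)$ on $[b_k-1,b_k]$. Since $y(b_k)=c_0$, Lemma~\ref{local} shows that $b_k$ is a jump and that $\nu(b_k)=2k$. Let $E_k$ be the set of $\mathbf t$ for which this path has order $k$. Define
\begin{equation}\label{k0}
k_0=\left\lfloor2\mu(A+1)+\sqrt{2Ae^{\mu}/h}\right\rfloor .
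\end{equation}
The next proposition is the main step of the proof.

\begin{proposition}[Volume Expansion]\label{vol}
If $k>k_0$, then $E_k$ has Lebesgue measure zero.
\end{proposition}
\begin{proof}
By Proposition~\ref{trap} applied to ${\cal B}_{k-1}$, the set $E_k$ is closed in ${\cal D}_k$. For $\mathbf t\in E_k$, let $[a_i,b_i)$, $i>k$, be the following bursts. Lemma~\ref{lap} gives
\begin{equation}\label{inter}
b_{i-1}<a_{i-k}+1<a_i<b_{i-k}+1<b_i,\qquad i>k .
\end{equation}
Hence $M(\mathbf t)=(a_2,b_2,\ldots,a_{k+1},b_{k+1})$ defines a map from $E_k$ to itself. Up to a permutation, it consists of two steps, each of which changes one coordinate. Write $\xi_i=x(a_i)$ and $x_i=x(b_i)$.

\smallskip\noindent
{\em From $a_1$ to $a_{k+1}$.} Keep $b_1,a_2,\ldots,b_k$ fixed, and put
\[
x=x_k,\quad \xi=\xi_{k+1},\quad \sigma=a_1+1-b_k,\quad \tau=a_{k+1}-a_1-1 .
\]
The identities $y(b_k)=y(a_{k+1})=c_0$ show that $x-Aa_1$ and $\xi-Aa_{k+1}$ depend only on the fixed coordinates, and that $\xi=x+A\tau$. In particular $\mathrm da_{k+1}/\mathrm da_1=\mathrm d\xi/\mathrm dx$.

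On $(b_k,a_1+1)$ we have $u=u(\cdot-1)=0$. The mass of downgraded jobs relaxes to $r$ at rate $\mu$, and stops if the link becomes full. Its value at time $a_1+1$ is
\[
w=\min\left(r-(r-x)e^{-\mu\sigma},\,x+h\right).
\]
We say that the index $k+1$ is {\em saturated} if $w=x+h$, and similarly for the following indices. On $(a_1+1,a_{k+1})$ the function $y$ decreases and $u=v=0$. Therefore
\begin{equation}\label{xi}
\xi=x+A\tau=r-(r-w)e^{-\mu\tau}.
\end{equation}
For every $a_1$ in the interval on which $\mathbf t\in{\cal D}_k$, we have $x<w<r$. Since $A>1$, Equation~\eqref{xi} has a unique solution $\tau>0$, which is a smooth function of $(x,w)$. We differentiate it, using $\mathrm d\sigma=\mathrm dx/A$ and $\mathrm d\tau=(\mathrm d\xi-\mathrm dx)/A$. In the unsaturated case,
\begin{equation}\label{Ju}
\frac{\mathrm d\xi}{\mathrm dx}=\frac{e^{-\mu(\sigma+\tau)}}{1-(1-\mu\xi)/A}.
\end{equation}
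In the saturated case,
\begin{equation}\label{Js}
\frac{\mathrm d\xi}{\mathrm dx}=e^{-\mu\tau}\,\frac{A-1+\mu w}{A-1+\mu\xi}\geq e^{-\mu\tau}(1-\mu h)\geq e^{-\mu(\sigma+\tau)} .
\end{equation}
For the first inequality, note that $\xi-w\leq\tau$ and $A\tau=h+\xi-w$, so that $\xi-w\leq h$. The second one holds because saturation implies $h\leq r(1-e^{-\mu\sigma})$. Thus $a_{k+1}$ is a locally Lipschitz and strictly increasing function of $a_1$.

\smallskip\noindent
{\em From $b_1$ to $b_{k+1}$.} Keep $a_2,\ldots,b_k,a_{k+1}$ fixed. Now $\xi_{k+1}+Ab_1$ and $x_{k+1}+Ab_{k+1}$ depend only on the fixed coordinates, and $\xi_{k+1}=x_{k+1}e^{\mu(b_{k+1}-a_{k+1})}$. Hence $b_1$ is a smooth function of $b_{k+1}$. It is strictly increasing on the interval where $0<x_{k+1}<r$, and
\begin{equation}\label{Jb}
\frac{\mathrm db_{k+1}}{\mathrm db_1}=\frac{e^{-\mu(b_{k+1}-a_{k+1})}}{1-\mu x_{k+1}/A}.
\end{equation}

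\smallskip\noindent
{\em Growth of the Jacobian.} It follows that $M^n$ is injective on $E_k$. On each of the $2^n$ Borel sets defined by the pattern of saturated indices, it coincides locally with a smooth map. By~\eqref{Ju}--\eqref{Jb} and the inequality $1/(1-s)\geq e^s$ for $s<1$, the absolute value of its Jacobian is at least $\exp(\Gamma_n/A-\mu\Delta_n)$, where $\Delta_n=b_{k+n}-b_k$ and
\[
\Gamma_n=\sum_{i=k+1}^{k+n}\left(\mu x_i+(1-\mu\xi_i)\mathbf 1_{\{i\text{ unsaturated}\}}\right).
\]
Relation~\eqref{inter} gives $b_i-b_{i-k}<2$, so that $\Delta_n\leq2n/k+2$.

Let $n_u$ and $n_s$ be the numbers of unsaturated and saturated indices in this sum. An unsaturated term is equal to $1-\mu(\xi_i-x_i)$, which is at least $1-\mu(b_i-a_i)$. Consequently
\[
\Gamma_n\geq n_u-\mu\Delta_n .
\]
On the other hand $\xi_i\geq x_{i-1}$, with $\xi_i\geq x_{i-1}+h$ if $i$ is saturated, and $x_i=\xi_ie^{-\mu(b_i-a_i)}$. The total length of $k$ consecutive bursts is at most $1$. Hence $x_i$ is at least $he^{-\mu}$ times the number of saturated indices $j>k$ in $(i-k,i]$, and
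\[
\Gamma_n\geq\mu he^{-\mu}k\,(n_s-k).
\]
Since $n=n_u+n_s$, these bounds give $\Gamma_n/A-\mu\Delta_n\geq qn-O(1)$, uniformly on $E_k$, with
\[
q=\frac{1-2\mu/k}{A\left(1+e^{\mu}/(\mu hk)\right)}-\frac{2\mu}{k}.
\]
The inequality $q>0$ is equivalent to $k>2\mu(A+1)+2Ae^{\mu}/(hk)$, which holds for $k>k_0$.

Let $E=E_k\cap\{|b_k|\leq R\}$, for some $R>0$. By the change of variables formula, the measure of $M^n(E)$ is at least $e^{qn-O(1)}$ times that of $E$. But the last coordinate of a point of $M^n(E)$ lies in $[-R,R+2n+2]$, and the others are within distance $1$ of it. The measure of $M^n(E)$ is therefore $O(n)$, and $E$ is negligible.
\end{proof}

\subsection*{Reaching Few Bursts at a Small Cost}
\begin{proposition}\label{steer}
For any $z\in{\cal S}$ and $\eps>0$, there is a control $\omega$ such that ${\cal I}(\omega)\leq\eps$ and $\Phi^\omega_t(z)\in{\cal B}_{k_0}$ for all large $t$.
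\end{proposition}
\begin{proof}
After waiting for a time $T_0$, we may assume that $0<x(0)<r$. The first two steps make the path binary, and the third one lowers its order.

\smallskip\noindent
{\em Step 1: leaving the threshold.} For $t\in[0,1]$, let $W(t)=\sum_{n\geq1}d_n(t)/(2n^2)\in[0,1]$, where $d_n(t)$ is the $n$th binary digit of $t$. By Lebesgue's density theorem, a set of positive measure contains, for all large $n$, two points which differ only in their $n$th digit. The corresponding difference quotient of $W$ is $2^n/(2n^2)$. Hence $W$ does not agree with a Lipschitz function on any set of positive measure.

For $\theta\in(0,1)$, consider the path with $\alpha=1-\theta W$ on $[0,1]$ and no other control. The cost is at most $\theta$. Define the compact set
\[
Z_\theta=\{t\in[0,1]:y(t+n)=c_0\text{ for all integers }n\geq1\}.
\]
For almost every $t\in Z_\theta$ and all $n\geq1$, we have $\dot y(t+n)=v(t+n)=0$. By~\eqref{ydot}, $Au(t+n-1)=(A-1)u(t+n)+1-\mu x(t+n)$. By iteration,
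\[
u(t)=f_\theta(t)\stackrel{\text{\rm def.}}{=}\frac1A\sum_{n\geq1}\left(1-\frac1A\right)^{n-1}\big(1-\mu x(t+n)\big).
\]
The function $f_\theta$ is positive and Lipschitz. Since $u=0$ where $y>c_0$ and $u=1-\theta W$ where $y<c_0$, almost every $t\in Z_\theta$ satisfies $y(t)=c_0$. Using~\eqref{ydot} again,
\[
\theta W(t)+Au(t-1)=1+(A-1)f_\theta(t)-\mu x(t)\quad\text{a.e. on }Z_\theta .
\]
The right-hand side is Lipschitz, and $u(t-1)$ is part of the initial state, so it does not depend on $\theta$. By subtraction, $Z_\theta\cap Z_{\theta'}$ is negligible when $\theta\neq\theta'$. Thus only countably many of the sets $Z_\theta$ have positive measure. Fix $\theta<\eps/3$ such that $Z_\theta$ is negligible.

\smallskip\noindent
{\em Step 2: making the path binary.} Cover $Z_\theta$ by a finite union $O$ of relatively open intervals of $[0,1]$, with total length at most $\eps/3$. For $t\in[0,1]\setminus O$ there is $n\geq1$ with $y(t+n)\neq c_0$. Hence $u$ is binary on $n+I_t$, for some interval $I_t$ which is a neighborhood of $t$ in $[0,1]$. By Lemma~\ref{local}, this remains true for all larger $n$. By compactness, there is $n\geq1$ such that $u$ is binary on $n+([0,1]\setminus O)$.

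Now set $\alpha=0$ on $n+1+O$. This costs at most $\eps/3$ and does not change the path before time $n+1$. The new path has $u=0$ on $n+1+O$, and $u$ is binary on the rest of $[n+1,n+2]$ by Lemma~\ref{local}. It is a binary path from time $n+2$ on.

\smallskip\noindent
{\em Step 3: removing a burst.} It is now enough to show that a binary path of order $k>k_0$ can be turned, at an arbitrarily small cost, into a binary path of smaller order. This operation will be needed only finitely many times.

Let $t_{2k}$ be the end of a burst, long after $k(t)$ has become constant, and let $t_1<\cdots<t_{2k}$ be the jumps in $(t_{2k}-1,t_{2k}]$. This vector belongs to ${\cal D}_k$. By Lemma~\ref{lap}, for small $\rho>0$ the intervals $I_j=[t_j-2\rho,t_j+2\rho]$ are disjoint and contained in an interval of length less than $1$, and on each of them $u(\cdot-1)$ is constant and $y<c$.

For $\vartheta\in\R^{2k}$ close to $0$, set $\beta=1+\vartheta_j$ on $[t_j-2\rho,t_j-\rho]$, $1\leq j\leq 2k$. This does not change $u(\cdot-1)$ on the intervals $I_j$. By continuity, up to time $t_{2k}+2\rho$ the new path satisfies $0<x<r$, it satisfies $y<c$ on each $I_j$, and the sign of $y-c_0$ is unchanged outside the intervals $(t_j-\rho,t_j+\rho)$. By Lemma~\ref{local}, it has exactly one jump $t_j(\vartheta)$ in each of these intervals.

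The function $t_j(\vartheta)$ is continuous and depends only on $\vartheta_1,\ldots,\vartheta_j$. Between $t_j-2\rho$ and this jump, $u$ and $u(\cdot-1)$ are constant and $v=0$. Therefore $x$, and hence $y$, is there a strictly decreasing function of $\vartheta_j$. For given $\vartheta_1,\ldots,\vartheta_{j-1}$, distinct values of $\vartheta_j$ thus give distinct values of $t_j(\vartheta)$.

The map $\vartheta\mapsto\mathbf t(\vartheta)=(t_j(\vartheta))$ is continuous and injective near $0$, so it is open by invariance of domain. By Proposition~\ref{vol}, there are arbitrarily small $\vartheta$ with $\mathbf t(\vartheta)\in{\cal D}_k\setminus E_k$. After time $t_{2k}(\vartheta)$ the new path is the one associated with $\mathbf t(\vartheta)$, and its order is less than $k$.
\end{proof}

\section{Invariant Distribution}\label{Inv}
We return to the stationary stochastic system. Its scaled state
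\[
z^N(t)=\frac1N\left(\left(U^N(t-1,t+s],\,-1\leq s\leq0\right),\,L_1^N(t)\right)
\]
is compared with the points of ${\cal S}$ in the norm of Section~\ref{Fluid}. The corresponding distance is denoted by $d$.

\subsection{Approximation by Fluid Paths}
Let $D^N(0,t]$ be the number of departures of downgraded jobs in $(0,t]$. Let $R^N(t)$ be the number of requests, admitted or not, such that
\[
s_i+\min(S_i,1)\leq t<s_i+\max(S_i,1).
\]
This variable does not depend on the decisions of the policy, and
\begin{equation}\label{R}
\left|L_2^N(t)-U^N(t-1,t]\right|\leq R^N(t).
\end{equation}
For a control $\omega$, extended by $\alpha=1$ on $[-1,0)$, let ${\cal E}^N(\omega,T)$ be the largest of the three quantities
\begin{gather*}
\sup_{-1\leq t\leq T}\left|\frac{{\cal N}(-1,t]}{N}-\int_{-1}^t\alpha\right|,\qquad
\sup_{0\leq t\leq T}\frac1N\left|D^N(0,t]-\int_0^t\beta\mu L_1^N\right|,\\
\sup_{0\leq t\leq T}\frac{R^N(t)}{N}.
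\end{gather*}

\begin{lemma}\label{track}
Given $\omega$, $T$ and $\eps>0$, there are $\eta>0$ and $N_0$, independent of the distribution of $S$, with the following property. If $N\geq N_0$, ${\cal E}^N(\omega,T)\leq\eta$ and $z$ is a point of ${\cal S}$ nearest to $z^N(0)$, then the path with control $\omega$ starting from $z$ satisfies, for $0\leq t\leq T$,
\[
d\left(z^N(t),\Phi_t^\omega(z)\right)\leq\eps\quad\text{and}\quad\left|m^N(t)/N-(y(t)-c_0)\right|\leq\eps .
\]
\end{lemma}
\begin{proof}
Otherwise there is a sequence of sample paths violating the conclusion, along which $N\to+\infty$ and ${\cal E}^N\to0$. The sum of the increments of the numbers of full-rate admissions and of rejections is bounded by the increment of ${\cal N}$. Along a subsequence these numbers, divided by $N$, converge uniformly to primitives of functions $u,v\geq0$ with $u+v\leq\alpha$.

The balance equation of $L_1^N$, with the bound $L_1^N\leq AN$, shows that along a further subsequence $L_1^N/N$ converges uniformly to a solution $x$ of the first line of~\eqref{fl}. By~\eqref{R}, the scaled occupancy converges uniformly to $y$, and $y\leq c$. On a compact interval where $y<c_0$, all requests are served at full rate when $N$ is large, so that $u=\alpha$. The two other conditions of~\eqref{fl} follow in the same way.

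The limit is therefore the fluid path starting from $\lim z^N(0)\in{\cal S}$. The nearest points $z$ have the same limit, and Proposition~\ref{wp} gives a contradiction.
\end{proof}

Let ${\cal F}_0$ be the $\sigma$-field generated by the history of the link up to time $0$ and by the pairs $(s_i,S_i)$ with $s_i\leq0$.

\begin{lemma}\label{prob}
Let $T,\eta>0$, and assume that $\E|S-1|\leq\eta/8$.
\begin{enumerate}
\item[(i)] There is $\kappa>0$, independent of the distribution of $S$, such that, for $N$ large, $\P({\cal E}^N(\omega_0,T)>\eta/2)\leq e^{-\kappa N}$.
\item[(ii)] There are events $G_N\in{\cal F}_0$ with $\P(G_N)\to1$ such that, for each control $\omega$ and for $N$ large,
\[
\P\left({\cal E}^N(\omega,T)\leq\eta\mid{\cal F}_0\right)\geq\tfrac14e^{-2N{\cal I}(\omega)}\quad\text{on }G_N.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The first two quantities are suprema of compensated counting processes with intensities $O(N)$, divided by $N$. The exponential martingale inequality applies to them. On an interval $[t,t+\eta/8]$, $R^N$ is bounded by the number of requests with
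\[
t-\max(S_i,1)<s_i\leq t+\eta/8-\min(S_i,1).
\]
This is a Poisson variable with mean $N(\E|S-1|+\eta/8)\leq N\eta/4$. Chernoff's bound, on finitely many such intervals, concludes the proof of~(i).

(ii) Let $G_N$ be the event that the first supremum, restricted to $[-1,0]$, and the third one, restricted to the requests with $s_i\leq0$, are at most $\eta/2$. By~(i), $\P(G_N)\to1$.

Given ${\cal F}_0$, let $\Q$ be the distribution of the evolution on $[0,T]$ when arrivals have intensity $N\alpha(t)$ and departures of downgraded jobs have intensity $\beta(t)\mu L_1^N(t-)$. The distribution of the marks $S_i$ is unchanged. By Girsanov's formula for point processes, see Br\'emaud~\cite{Bremaud}, the relative entropy of $\Q$ with respect to $\P(\cdot\mid{\cal F}_0)$ is
\[
H=\E_\Q\int_0^T\left(N\phi(\alpha(t))+\mu L_1^N(t)\phi(\beta(t))\right)\diff t\leq N{\cal I}(\omega).
\]
Since $\alpha\leq1$ and $\beta\leq2$, the estimates of~(i) apply under $\Q$ to the contributions of the arrivals and departures after time $0$, uniformly in the past. The event $B=\{{\cal E}^N(\omega,T)\leq\eta\}$ thus satisfies $\Q(B)\geq1/2$ on $G_N$, for $N$ large. It remains to use the entropy inequality $\Q(B)\log(1/\P(B\mid{\cal F}_0))\leq H+\log2$.
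\end{proof}

\subsection{Concentration on States with Few Bursts}
Let ${\cal K}=\Phi_T({\cal B}_{k_0})$, where $T$ is given by Proposition~\ref{few}. This is a compact subset of ${\cal B}_{k_0}$, non-empty by Proposition~\ref{steer}, and $\Phi_t({\cal K})\subset{\cal K}$ for $t\geq0$.

\begin{proposition}\label{conc}
For every $\eps>0$ there is $\delta>0$ such that, if $\E|S-1|\leq\delta$,
\[
\lim_{N\to+\infty}\P\left(d(z^N(0),{\cal K})\leq\eps\right)=1 .
\]
\end{proposition}
\begin{proof}
We may take $\eps$ small. By Proposition~\ref{trap} and compactness, there is then $T_1>0$ such that $\Phi_{T_1}(z)\in{\cal K}$ for all $z\in{\cal S}$ with $d(z,{\cal K})\leq2\eps$. Let $B_t$ be the event $\{d(z^N(t),{\cal K})\leq\eps\}$. On $B_0$, a point of ${\cal S}$ nearest to $z^N(0)$ is within distance $2\eps$ of ${\cal K}$. Lemmas~\ref{track} and~\ref{prob}(i) give $\delta_1>0$ and $\kappa>0$ such that, whenever $\E|S-1|\leq\delta_1$ and $N$ is large,
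\begin{equation}\label{exit}
\P(B_0\setminus B_{T_1})\leq e^{-\kappa N}.
\end{equation}

By Propositions~\ref{steer}, \ref{wp} and~\ref{trap}, each point of ${\cal S}$ has a compact neighborhood which some control of cost at most $\kappa/4$ sends into ${\cal K}$ at all large times. We can therefore cover ${\cal S}$ by finitely many compact sets ${\cal C}_j\subset{\cal S}$, with controls $\omega_j$ and a common time $T_2=nT_1$, $n$ an integer, such that
\[
{\cal I}(\omega_j)\leq\kappa/4\quad\text{and}\quad\Phi_{T_2}^{\omega_j}({\cal C}_j)\subset{\cal K}.
\]
Let $\eta$ be the smallest of the constants of Lemma~\ref{track} for $(\omega_j,T_2,\eps)$, and let $\delta=\min(\delta_1,\eta/8)$. The first index $j$ such that $d(z^N(0),{\cal C}_j)=d(z^N(0),{\cal S})$ is ${\cal F}_0$-measurable. Applying Lemmas~\ref{track} and~\ref{prob}(ii) with this index, we get, for $N$ large,
\begin{equation}\label{entr}
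\P(B_{T_2}\mid{\cal F}_0)\geq\tfrac14e^{-\kappa N/2}\quad\text{on }G_N .
\end{equation}
By stationarity $\P(B_0)=\P(B_{T_2})$. With~\eqref{exit} and~\eqref{entr}, this gives
\[
\tfrac14e^{-\kappa N/2}\,\P(G_N\setminus B_0)\leq\P(B_{T_2}\setminus B_0)=\P(B_0\setminus B_{T_2})\leq ne^{-\kappa N}.
\]
Since $\P(G_N)\to1$, the result follows.
\end{proof}

\begin{theorem}[Degeneration into Pure Loss]\label{thmain}
Let $A\geq2$ be an integer and assume that $\lambda/\mu<c<A\lambda$. There is $K=K(A,\lambda,\mu,c)$ with the following property. For every $c_0\in(\lambda/\mu,c)$ there is $\delta>0$ such that, if $\E(S)=1$ and $\E|S-1|\leq\delta$, then
\[
\limsup_{N\to+\infty}p_D^N\leq K\sqrt{c-c_0}\quad\text{and}\quad
\limsup_{N\to+\infty}\left|p_R^N-\left(1-\frac c{A\lambda}\right)\right|\leq K\sqrt{c-c_0}.
\]
\end{theorem}
\begin{proof}
Take $\lambda=1$ and $x_*=x_*(k_0)$. Apply Proposition~\ref{conc} with $\eps=h$. By Proposition~\ref{few}, Relation~\eqref{little} and the capacity constraint, every limit point $(p_F,p_D)$ of $(p_F^N,p_D^N)$ satisfies
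\[
p_D\leq\mu(x_*+h)\quad\text{and}\quad\frac{c-h-x_*}{A}-h\leq p_F\leq\frac cA .
\]
For $h\leq(c-r)/2$, the denominator of $x_*$ is bounded below. By~\eqref{k0}, $x_*=O(\sqrt h)$, with a constant depending only on $A$, $\mu$ and $c$. Since $p_R^N=1-p_F^N-p_D^N$, both bounds follow. For larger $h$ they hold trivially once $K^2\geq2/(c-r)$.
\end{proof}

The next theorem does not require the threshold to be close to the capacity.

\begin{theorem}\label{thm}
Assume~\eqref{Cond}. For every $\eps>0$ there are $\eta>0$ and $\delta>0$ such that, if $\E(S)=1$ and $\E|S-1|\leq\delta$, then at equilibrium
\[
\limsup_{N\to+\infty}\P\left(|m^N(0)|\leq\eta N\right)\leq\eps .
\]
In particular, if $S\equiv1$, then $|m^N(0)|$ goes to infinity in probability.
\end{theorem}
\begin{proof}
Take $\lambda=1$, and let $\gamma>0$ be the minimum of $\min(\mu x,1-\mu x)$ on ${\cal S}_1$. For a path starting from ${\cal K}$, the jumps of $u(\cdot-1)$ cut $(0,1)$ into at most $2k_0+1$ intervals. By Lemma~\ref{local}, if $3\eta<h$, the time spent in $\{|y-c_0|\leq3\eta\}$ during $[0,1]$ is at most $6\eta(2k_0+1)/\gamma$. Choose $\eta$ so that this is at most $\eps$.

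By Proposition~\ref{conc}, Lemmas~\ref{track} and~\ref{prob}(i), and the uniform continuity of $\Phi$ on $[0,1]\times{\cal S}$, the following holds for $\delta$ small. With probability tending to $1$, $m^N/N$ is within $2\eta$ of $y-c_0$ on $[0,1]$, for some path starting from ${\cal K}$. By stationarity, $\P(|m^N(0)|\leq\eta N)$ is the expected time spent in $\{|m^N|\leq\eta N\}$ during $[0,1]$, and the theorem follows.
\end{proof}

\section{Applications}\label{App}
\subsection*{Comparison with a Pure Loss System}
Without downgrading, the link is an Erlang loss system with $\lfloor C^N/A\rfloor$ servers and load $\lambda N$. Its rejection probability converges to $1-c/(A\lambda)$ for every distribution of $S$, see Kelly~\cite{Kelly}. Theorem~\ref{thmain} bounds the gain that downgrading can guarantee over this system when only the mean of $S$ is known. It also shows that no bound smaller than $1$ on the rejection probability follows from the hypotheses of~\cite{FGRT} on the means alone.

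\begin{corollary}
For every $\eps\in(0,1)$, there are parameters satisfying~\eqref{Cond}, with $\mu=1$, such that $p_R^N$ converges to $0$ when $S$ is exponential, while
\[
\liminf_{N\to+\infty}p_R^N\geq1-\eps
\]
when $S$ has an Erlang distribution with the same mean and of large enough order.
\end{corollary}
\begin{proof}
Take $\lambda=1$, $c=2$ and $A\geq4/\eps$, and then $c_0\in(1,2)$ with $K\sqrt{c-c_0}\leq\eps/2$. The exponential case is~\eqref{expo}. An Erlang variable of order $n$ and mean $1$ satisfies $\E|S-1|\leq n^{-1/2}$, so that Theorem~\ref{thmain} applies for $n$ large.
\end{proof}

\begin{corollary}[Lower Bound on the Reserve]
Assume~\eqref{Cond} and $S\equiv1$. If $p_R^N$ converges to $0$, then
\[
c-c_0\geq K^{-2}\left(1-\frac{c}{A\lambda}\right)^2 .
\]
\end{corollary}
This is immediate from Theorem~\ref{thmain}. In the other direction, a reserve $c-c_0>\lambda/\mu$ removes rejections in the limit for every distribution of $S$. Indeed $AL_2^N<C_0^N+A$, and $L_1^N$ is dominated by a Poisson variable with mean $\lambda N/\mu$.

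The losses come from the feedback and not from a lack of capacity. Suppose instead that each request is downgraded independently with probability $1-\pi^-$, and rejected if it does not fit. The occupancy is then dominated by that of an infinite-server system with mean $c_0N$ and variance $O(N)$. Hence~\eqref{expo} holds for every distribution of $S$. Unlike the threshold policy, this rule requires the knowledge of the load.

\subsection*{Application to Video Transmission}
The example of~\cite{FGRT} has $A=2$, $\mu=1$, $c=1$ and $1/2<\lambda<1$. Take $\lambda=0.9$. With exponential transmission times, the limiting rejection probability is $0$ for every $c_0\in(0.9,1)$. Suppose now that high quality videos have a fixed length, while low quality sessions remain exponential with the same mean. As $c_0$ increases to $1$, the limit points of $p_R^N$ tend to $4/9$. Those of $p_D^N$ tend to $0$, instead of $8/9$.

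Our constants are crude. The bound gives no information at the value $c_0=0.98$ used in~\cite{FGRT}, and $\delta$ is obtained by compactness. We also do not know the exact order of the fraction of downgraded requests. A full link carries at least $C^N-C_0^N-A$ downgraded jobs, so that, by~\eqref{little} and the PASTA property,
\[
\lambda Np_D^N\geq\mu\left(C^N-C_0^N-A\right)p_R^N .
\]
For $S\equiv1$ and $c_0$ close to $c$, the limit points of $p_D^N$ therefore lie between constant multiples of $c-c_0$ and of $\sqrt{c-c_0}$. We expect that the equilibrium has a single burst per period, which would give the smaller order, but we have not proved it.

\end{document}
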